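\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,bm,booktabs,parskip}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\hth}{\hat\theta}

\title{Dominant Currencies with Many Issuers:\\ Entry Thresholds and the Limits of Network Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We solve the currency competition game of Kikuchi and Pham (2025) for any number $T$ of identical issuers, when users have no currency bias and exchange rate risk is high enough for interior allocations. Under their tie-breaking rules the equilibrium is unique, and we determine the number of currencies, every commitment and every market share. A currency monopoly survives any further integration of the trade network if $T\neq3$, but integration can destroy it if $T=3$. For $T\ne3$, monopoly is governed by a single cost threshold when costs are log-convex. With quadratic costs this can fail even for two issuers. With sufficiently many potential issuers and log-convex costs, a centrality formula gives the number of currencies up to an error of less than four.

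\vspace{1ex}
\noindent\textbf{Keywords:} international currency; trade network; sequential entry; entry deterrence

\vspace{1ex}
\noindent\textbf{JEL Classification:} C72; D85; F33; L13.
\end{abstract}

\section{Introduction}

The future of the dollar is usually discussed as a contest between the United States and China. Yet the renminbi is not the only candidate for settling world trade. The euro, the yen and sterling already circulate internationally, and other issuers could follow. This matters for the incumbent. Against one rival, it can either keep the rival out or share the market. Against several, it can also admit one of them and leave to that rival the expense of keeping out the rest.

How many currencies emerge from such a contest, and which one dominates? We study this question in the model of \citet{KP}. Issuers commit in sequence to costly liquidity provision, and users in a trade network then divide their payments among the available currencies. The main result of that paper, its Proposition 1, concerns two issuers and symmetric users. It states that the issuers split the market when the weight on the commitment cost is below a threshold, and that the first mover is a monopolist above it. Its Proposition 3 adds that network integration lowers the threshold. For $T$ issuers, its Corollary 1 argues by analogy that higher costs and more integration reduce the number of currencies. The $T$-issuer equilibrium itself is not characterized.

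We characterize it for every $T$ (Proposition \ref{prop:main}). We retain identical issuers, unbiased users, interior allocations and the original tie-breaking rules, but users may differ in how they value liquidity. The entrants are the earliest movers. Their number is a nondecreasing step function of trade volume, whose steps solve a finite scalar recursion, and each commitment is given by a formula. Under either of two regularity conditions we also rank the entrants (Proposition \ref{prop:explicit}). The first mover then earns the most, but it has the \emph{smallest} market share when deterrence is demanding.

The solution shows which comparative statics are valid. A monopoly survives network integration whenever $T\neq3$. More generally, a system with at most $n$ currencies still has at most $n$ after integration if $T\ge(n+1)^2$, if exchange rate risk is high enough, or if potential issuers are sufficiently numerous relative to trade volume (Proposition \ref{prop:cs}). In these cases log-convex costs also yield cost thresholds, which extends the two-issuer result (Corollary \ref{cor:k}).

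Restrictions of both kinds are needed. With two issuers and a quadratic cost, the number of currencies can run through $2,1,2,1$ as the cost rises. With three issuers, stronger trade links can turn a monopoly into a duopoly. Thus Proposition 1 and parts (i) and (iii) of Corollary 1 in \citet{KP} do not hold in the generality stated there. Finally, under free entry we express the number of currencies in terms of Katz--Bonacich centralities (Proposition \ref{prop:free}).

Our paper belongs to the literature on network effects in the choice of an international currency \citep[e.g.,][]{MKM,Rey,GS}. The users' stage builds on \citet{BCZ} and is related to network games with several activities \citep{BD,CZZ}. Its solution is due to \citet{KP}. Our contribution concerns the issuers' stage.

That stage is a game of sequential entry in the tradition of \citet{PV}, \citet{EW} and \citet{Vives}, and several of its mechanisms are known from oligopoly theory. \citet{GV} show that incumbents need not underinvest in joint deterrence, because one firm's output replaces another's. \citet{MR} show that early entrants can delegate deterrence to later ones. \citet{Bernheim} shows that changing the ease of later deterrence can have perverse effects on earlier entry, and our three-issuer example is in this spirit. These papers use different payoffs, so their results do not determine the equilibrium here. Even monotonicity in market size is not a general property of sequential entry, as \citet{Gotz} shows in a spatial model. \citet{Hinnosaar} solves sequential contests with any number of players, but without fixed costs or entry decisions.

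Section \ref{sec:model} describes the model and Section \ref{sec:eq} solves its subgames. Section \ref{sec:results} contains the main results, and Section \ref{sec:free} treats free entry. Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{A $T$-currency problem}\label{sec:model}

There are $T\ge2$ issuers and a finite set $I$ of users. User $i$ has payments $m_i>0$ to settle, and $M\coloneqq\sum_i m_i$. The trade network is a nonnegative matrix $\bm w=[w_{ij}]$ with zero diagonal. It may be directed. The game has two stages.
\begin{enumerate}
\item[(i)] Issuers $1,\dots,T$ move in this order and observe all earlier moves. Issuer $t$ stays out or enters with a commitment $e_t\in[0,1]$.
\item[(ii)] If the set $S$ of entrants is nonempty, users simultaneously choose $x_{it}\ge0$, $t\in S$, with $\sum_{t\in S}x_{it}=m_i$.
\end{enumerate}
User $i$ minimizes
\[
\sum_{t\in S}\Big[\frac\beta2x_{it}^2-\sum_{j\in I}w_{ij}x_{it}x_{jt}-f_i(e_t)x_{it}\Big],
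\]
where $\beta$ measures exchange rate risk. The liquidity benefit $f_i$ is continuous, concave and strictly increasing. It may depend on the user but not on the currency. The symmetric users of \citet{KP} are the case $f_i=f$ for all $i$.

An issuer that stays out receives zero. An entrant receives $X_t-kc(e_t)$, where $X_t\coloneqq\sum_i x_{it}$ and $k>0$. The cost $c$ is continuous, convex and strictly increasing, with $c(0)>0$. We write $F\coloneqq kc(0)$ for the fixed cost of entry.

Let $\rho(\bm w)$ be the spectral radius of $\bm w$, and let $\bm v(e)\coloneqq(\beta\mathbb I-\bm w)^{-1}(\bm f(e)-\bm f(0))$. Every economy in this paper is assumed to satisfy
\begin{equation}\tag{A}\label{A}
\beta>\rho(\bm w)\qquad\text{and}\qquad (T-1)\,\bm v(1)\le\bm m .
\end{equation}
This holds for all large $\beta$. It spells out the requirement of \citet{KP} that the users' first-order conditions give a nonnegative allocation at every profile of commitments.\footnote{The explicit sufficient inequality in their paper yields $\bm v(1)\le\bm m$, which is \eqref{A} for $T=2$. The factor $T-1$ is needed when one entrant chooses $0$ and the other $T-1$ choose $1$; see \eqref{eq:x}.}

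We also adopt their tie-breaking rules. An issuer enters only if entry gives a strictly positive payoff, and an entrant chooses the largest optimal commitment. An \emph{equilibrium} is a pure-strategy subgame perfect equilibrium that follows these rules after every history.

\section{The equilibrium}\label{sec:eq}

\subsection{The users}

Let $\bm\kappa\coloneqq(\mathbb I-\bm w^\top/\beta)^{-1}\bm 1$ be the Katz--Bonacich centralities based on incoming paths. Define the \emph{effective liquidity} of a commitment by
\[
y(e)\coloneqq\bm1^\top\bm v(e)=\frac1\beta\sum_{i\in I}\kappa_i\big(f_i(e)-f_i(0)\big),\qquad Y\coloneqq y(1).
\]
By \eqref{A}, $M\ge(T-1)Y$. The next lemma restates the allocation of \citet{KP} in the form that we need.

\begin{lemma}\label{lem:users}
Suppose that $n\ge1$ issuers enter. The users' game has a unique Nash equilibrium, in which
\begin{equation}\label{eq:x}
\bm x_t=\bm v(e_t)+\frac1n\Big(\bm m-\sum_{s\in S}\bm v(e_s)\Big),\qquad
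X_t=y(e_t)+\frac1n\Big(M-\sum_{s\in S}y(e_s)\Big).
\end{equation}
\end{lemma}

\subsection{The issuers}

We may let entrants choose $y_t=y(e_t)\in[0,Y]$ directly. Define $C$ by $C(y(e))=kc(e)$, and put $h(y)\coloneqq C(y)-y$. Both functions are continuous and convex, and $C$ is strictly increasing. The \emph{residual} is $M$ minus the effective liquidity committed so far. If the game ends with $n$ entrants and residual $r$, entrant $t$ earns $r/n-h(y_t)$. We call $r/n$ the \emph{base usage}.

For $n\ge1$ let
\[
R_n\coloneqq\min_{0\le y\le Y}\{y+nh(y)\},
\]
and let $a_n$ be the largest minimizer. An $n$th entrant that expects no further entry chooses $a_n$, and it makes a profit exactly when the residual it faces exceeds $R_n$. Let $a_\infty$ be the largest minimizer of $h$. This is the choice of an entrant whose liquidity replaces that of later entrants one for one. We have $0=a_1\le a_2\le\dots\le a_\infty$ and $R_1=F$.

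Put $P_n\coloneqq R_{n+1}/n$ for $1\le n<T$, and $P_T\coloneqq\infty$. For $0\le t\le n$ define
\[
L_{t,n}\coloneqq R_{n+1}+(n-t)a_{n+1},\qquad
p_{t,n}(r)\coloneqq\min\Big\{\frac{r-(n-t)a_n}{n},\,P_n\Big\},
\]
the latter for $1\le n\le T$.

We now define thresholds backward in $t$. Set $\theta_{t,T}\coloneqq\infty$ for all $t$, and $\theta_{t,t}\coloneqq R_{t+1}$ for $t<T$. For $1\le t\le n\le T$ let
\begin{align}
y_{t,n}(r)&\coloneqq\max\big\{a_n,\ \min\{a_\infty,\ r-(n-t)a_n-nP_n\},\ r-\theta_{t,n}\big\},\label{eq:y}\\
V_{t,n}(r)&\coloneqq p_{t-1,n}(r)-h\big(y_{t,n}(r)\big),\label{eq:V}
\end{align}
with $V_{t,n}(r)\coloneqq-\infty$ if $y_{t,n}(r)>Y$. For $1\le t\le n<T$ let
\begin{equation}\label{eq:theta}
\theta_{t-1,n}\coloneqq\sup\Big(\{L_{t-1,n}\}\cup\Big\{r\ge(T-t)Y:\ \max_{t\le j\le n}V_{t,j}(r)\ge\max_{n<j\le T}V_{t,j}(r)\Big\}\Big).
\end{equation}
These numbers do not depend on $\bm m$.

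\begin{lemma}\label{lem:sub}
Let $0\le t\le T$ and $r\ge(T-1-t)Y$. The subgame in which issuers $1,\dots,t$ have entered and left residual $r$ has a unique equilibrium. Let $N_t(r)$ be its final number of currencies.
\begin{itemize}
\item[(i)] For $t\le n\le T$, we have $N_t(r)\le n$ if and only if $r\le\theta_{t,n}$.
\item[(ii)] If $n=N_t(r)\ge1$, the base usage is $p_{t,n}(r)$.
\item[(iii)] If $t<T$, issuer $t+1$ enters if and only if $r>R_{t+1}$. In that case $n=N_t(r)$ is the smallest maximizer of $j\mapsto V_{t+1,j}(r)$, and the issuer chooses $y_{t+1,n}(r)$ and earns $V_{t+1,n}(r)$.
\end{itemize}
\end{lemma}

The difficulty is that the base usage jumps at the thresholds, and it need not jump downward. An issuer might therefore want to provoke further entry, and a best response might fail to exist. The proof shows that an issuer in this position does at least as well by copying the commitment of its successor.

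\section{Theoretical results}\label{sec:results}

\subsection{The incumbent advantage}

Let $N$ be the equilibrium number of currencies, and let $\mu_n\coloneqq\theta_{0,n}$. Our main result is the following.

\begin{proposition}\label{prop:main}
Suppose that \eqref{A} holds. For every $T\ge2$ the game has a unique equilibrium, and its entrants are issuers $1,\dots,N$. The thresholds $F=\mu_0\le\mu_1\le\dots\le\mu_{T-1}$ do not depend on $\bm m$, and
\[
N\le n\iff M\le\mu_n\qquad(0\le n<T).
\]
If $N=n\ge1$, then for $t=1,\dots,n$,
\[
y_t^*=y_{t,n}\Big(M-\sum_{s<t}y_s^*\Big),\qquad X_t^*=y_t^*+\min\Big\{\frac Mn-a_n,\ P_n\Big\}.
\]
In particular:
\begin{itemize}
\item[(i)] If $F<M\le R_2$, issuer $1$ is a monopolist with zero commitment.
\item[(ii)] If $\max\{F,R_2\}<M\le\mu_1$, issuer $1$ is a monopolist with $y_1^*=M-R_2>0$.
\item[(iii)] If $N=n\ge2$ and either $n=T$ or $M\le R_{n+1}+na_n$, every entrant chooses $a_n$ and has usage $M/n$.
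\item[(iv)] If $2\le N=n<T$ and $M>R_{n+1}+na_n$, the entrants jointly supply $\sum_t y_t^*=M-R_{n+1}$, which just deters issuer $n+1$.
\end{itemize}
\end{proposition}

Cases (i)--(iii) correspond to the three outcomes in Proposition 1 of \citet{KP}. Case (iv) requires at least three issuers. Notice that the thresholds are in trade volume. Growth in trade never reduces the number of currencies, for any admissible cost function.

\subsection{The order of entry and market shares}

In \eqref{eq:theta} the thresholds for different $n$ depend on each other. They separate under either of two conditions.

\begin{definition}
An economy has \emph{free entry} if $(T-1)F\ge2M$. A number $n\in\{1,\dots,T-1\}$ is \emph{regular} if the economy has free entry or $M\ge n(n+2)Y$.
\end{definition}

Since $M\ge(T-1)Y$, the number $n$ is regular whenever $T\ge(n+1)^2$. In particular, $n=1$ is regular whenever $T\ge4$. Since $Y\to0$ as $\beta\to\infty$, every $n$ is regular when $\beta$ is large enough.

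Under free entry the last issuer never enters, and setting $P_T\coloneqq R_{T+1}/T$ changes no value $p_{t,T}(r)$ with $r\le M$ (see the Appendix). We use this finite value in free-entry economies from now on. Define
\[
W_{t,n}(r)\coloneqq\max_{0\le y\le Y}\{p_{t,n}(r-y)-h(y)\}.
\]
Start from $\hth_{n,n}\coloneqq R_{n+1}$. For $t=n,\dots,1$, let $b_{t,n}$ be the largest $y\in[a_\infty,Y]$ such that
\begin{equation}\label{eq:b}
P_n-h(y)\ge W_{t,n+1}(\hth_{t,n}+y),
\end{equation}
or $a_\infty$ if there is none, and put $\hth_{t-1,n}\coloneqq\hth_{t,n}+b_{t,n}$. We interpret $b_{t,n}$ as the most that issuer $t$ would supply to have $n$ currencies instead of $n+1$.

\begin{proposition}\label{prop:explicit}
Suppose that \eqref{A} holds and that $n$ is regular.
\begin{itemize}
\item[(i)] $N\le n$ if and only if $M\le R_{n+1}+\sum_{t=1}^n b_{t,n}$.
\item[(ii)] If $N=n$ and $M\le R_{n+1}+na_\infty$, then $X_1^*\ge\dots\ge X_n^*$.
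\item[(iii)] If $N=n$ and $M\ge R_{n+1}+na_\infty$, then $X_1^*\le\dots\le X_n^*$.
\end{itemize}
In both (ii) and (iii), payoffs are nonincreasing in the order of entry.
\end{proposition}

When deterrence takes little liquidity, supplying it is profitable, and the early movers take it on. When it takes more than $a_\infty$ per entrant, it is a burden, and they pass it to their successors. The currency with the largest share then need not be the most profitable one to issue.

\subsection{Network integration and the cost of liquidity}

We say that costs are \emph{log-convex} if $\log C$ is convex. This property does not depend on $k$. It holds for every network if $\log c$ is convex, because the inverse of $y(\cdot)$ is convex. The exponential costs in the simulations of \citet{KP} are of this kind.

\begin{proposition}\label{prop:cs}
Consider two economies that satisfy \eqref{A} and have the same $T$, $\bm m$, $\bm f$ and $c$. Mark the second by tildes. Suppose that either
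\begin{itemize}
\item[(a)] $\tilde{\bm w}\ge\bm w$, $\tilde\beta\le\beta$ and $\tilde k=k$; or
\item[(b)] $\tilde{\bm w}=\bm w$, $\tilde\beta=\beta$, $\tilde k\ge k$, and costs are log-convex.
\end{itemize}
Let $1\le n<T$, and suppose that $T=2$ or that $n$ is regular in both economies. Then $N\le n$ implies $\tilde N\le n$.
\end{proposition}

The two changes work through the same channel. Each raises the effective liquidity bought by a marginal unit of spending, at every given level of spending. In case (a) the fixed cost does not change, so a monopoly remains a monopoly whenever $T\neq3$.

\begin{corollary}\label{cor:k}
Suppose that \eqref{A} holds and that costs are log-convex. Let $1\le n<T$, and suppose that $T=2$ or $M\ge n(n+2)Y$. There is a threshold
\[
k_n\in\Big[\frac{M}{(n+1)c(1)},\ \frac{M}{(n+1)c(0)}\Big]
\]
such that $N>n$ for $k<k_n$ and $N\le n$ for $k>k_n$. Among economies that satisfy these hypotheses, $k_n$ is nondecreasing in $M$ and $\beta$ and nonincreasing in $\bm w$.

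In particular, $k_1$ exists for every $T\ne3$. For $k_1<k<M/c(0)$ issuer $1$ is a monopolist, and its commitment is zero if and only if $k\ge\max_{e}\,(M+y(e))/(2c(e))$.
\end{corollary}

The next two examples show that neither log-convexity nor the exclusion of $T=3$ can be dropped. Both have symmetric users and differentiable $f$ and $c$, as in \citet{KP}.

{\bf Example 1}: Let $T=2$. There are two users, with $w_{12}=w_{21}=1$, $\beta=3$, $m_i=7/2$, $f(e)=7e$ and $c(e)=9+49e^2$. Then \eqref{A} holds, $M=Y=7$ and $C(y)=k(9+y^2)$. For the values of $k$ below, $a_2=1/(4k)$ and $R_2=18k-1/(8k)$. Deterrence requires $y=M-R_2$ and pays $M-C(y)$. Sharing pays $M/2-C(a_2)$. To three decimals:
\begin{center}
\begin{tabular}{ccccc}
\toprule
$k$ & $M-R_2$ & deterrence & sharing & $N$\\
\midrule
$1/16$ & $7.875$ & infeasible & $1.938$ & $2$\\
$1/11$ & $6.739$ & $2.054$ & $1.994$ & $1$\\
$1/8$ & $5.750$ & $1.742$ & $1.875$ & $2$\\
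$1/4$ & $3.000$ & $2.500$ & $1.000$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
No single threshold in $k$ separates duopoly from monopoly. A higher cost weakens the challenger, but it also softens the competition that follows entry.

{\bf Example 2}: Let $T=3$. There are two users, with $w_{12}=w_{21}=\omega\in\{0.999,1\}$, $\beta=3$, $m_i=537$, $f(e)=537e$, $k=1$ and $c(e)=G(537e)$, where
\[
G(q)=\begin{cases}270+\frac23q & q\le9,\\[2pt] 270+\frac23q+\frac3{20}(q-9)^2 & 9\le q\le11,\\[2pt] 264+\frac{19}{15}q & q\ge11.\end{cases}
\]
Put $\tau=(3-\omega)/2$ and $\sigma=19\tau/15-1$. Then \eqref{A} holds, $M=1074$, $Y=537/\tau>536$ and $C(y)=G(\tau y)$. For $y\ge11$ we have $h(y)=264+\sigma y$. In both networks $a_2=0$, $a_\infty<11$, $R_2=540$ and $R_3=810$.

At residual $810+y$ with $0\le y\le Y$, issuer $2$ compares $V_{2,2}=405-h(y)$ with $V_{2,3}=(y-a_3)/3$. Hence $\theta_{1,2}=810+b$, where $b=(423+a_3)/(3\sigma+1)$. Issuer $1$ compares
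\[
V_{1,1}=276-534\sigma,\qquad V_{1,2}=141-\sigma(264-b),\qquad V_{1,3}=358-C(a_3).
\]
To two decimals:
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$\omega$ & $\sigma$ & $a_3$ & $b$ & $V_{1,1}$ & $V_{1,2}$ & $V_{1,3}$ & $N$\\
\midrule
$0.999$ & $0.2673$ & $0$ & $234.75$ & $133.26$ & $133.18$ & $88$ & $1$\\
$1$ & $4/15$ & $9$ & $240$ & $133.60$ & $134.60$ & $82$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Integration makes three-way competition more expensive, so issuer $2$ will do more to exclude issuer $3$. Issuer $1$ then prefers to give up its monopoly and let issuer $2$ do most of the deterring. In the more integrated network $(y_1^*,y_2^*)=(24,240)$ and $(X_1^*,X_2^*)=(429,645)$. The challenger's currency becomes the dominant one.

\section{Free entry}\label{sec:free}

Under free entry every $n$ is regular, so integration never raises the number of currencies. We can also measure its effect. Let $e^\circ$ be the largest maximizer of
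\[
\frac1\beta\sum_{i\in I}\kappa_if_i(e)-kc(e),
\]
and let $z^\circ\coloneqq kc(e^\circ)=C(a_\infty)$.

\begin{proposition}\label{prop:free}
Consider free-entry economies that satisfy \eqref{A}.
\begin{itemize}
\item[(i)] If costs are log-convex, then $\ M/z^\circ-2-\sqrt2<N<M/z^\circ+1$.
\item[(ii)] For any costs, $Nz^\circ/M\to1$ as $M\to\infty$ with $\bm w,\beta,\bm f,c,k$ fixed and $\bm m,T$ varying.
\item[(iii)] Fix $\bm w,\beta,\bm f,c$. Suppose that $C$ is differentiable at two points $0<y_1<y_2<Y$, with $C'(y_1)/C(y_1)>C'(y_2)/C(y_2)$ and $2YC'(y_2)\le C(0)$. Then there are $T$, $\bm m$ and $k<\tilde k$ such that both economies have free entry and $\tilde N>N$.
\end{itemize}
\end{proposition}

The number of currencies is therefore close to trade volume divided by $z^\circ$. Higher centralities raise $e^\circ$ and so make each international currency more expensive to maintain. The hypotheses of (iii) do not depend on $k$. That part shows that log-convexity on the range where $2YC'(y)\le C(0)$ is necessary for monotonicity in $k$.

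\section{Conclusion}\label{sec:con}

We have solved the currency competition game for any number of identical issuers facing unbiased users with interior allocations. More trade never reduces the number of currencies. Integration never increases it under the regularity conditions, and neither do higher costs if costs are also log-convex. Without these conditions, either change can end a monopoly.

We have not classified the comparative statics for all $n$ that are not regular, although Proposition \ref{prop:main} determines the equilibrium there as well. Home bias and corner allocations also remain open, since both change the form of \eqref{eq:x}.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{lem:users}]
The vectors in \eqref{eq:x} sum to $\bm m$, and each is at least $(\bm m-(n-1)\bm v(1))/n\ge\bm0$. The vector of marginal costs $(\beta\mathbb I-\bm w)\bm x_t-\bm f(e_t)$ does not depend on $t$. Hence they form an equilibrium.

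User $i$'s best response is the Euclidean projection of $\big((\sum_jw_{ij}x_{jt}+f_i(e_t))/\beta\big)_{t\in S}$ onto its simplex. Let $d_i$ be the distance between its allocations in two equilibria. Projections are nonexpansive, so $\bm d\le\bm w\bm d/\beta$. Iterating and using $\beta>\rho(\bm w)$ gives $\bm d=\bm0$.
\end{proof}

We next collect some elementary facts. For $u\ge0$, let $\zeta(u)$ be the value of $C$ at the largest minimizer of $h+uC$. The function $\zeta$ is nonincreasing, with values in $[F,C(a_\infty)]$. Put $\delta_n\coloneqq R_{n+1}/n-R_{n+2}/(n+1)$. We often use the identity
\begin{equation}\label{eq:shift}
p_{t,n}(r-a_n)=p_{t-1,n}(r).
\end{equation}

\begin{lemma}\label{lem:facts}\leavevmode
\begin{itemize}
\item[(a)] $R_{n+1}-R_n\ge h(a_{n+1})$ and $L_{t,n+1}\ge L_{t,n}+F$.
\item[(b)] $R_{n+1}/n=h(a_{n+1})+C(a_{n+1})/n$, $\ \zeta(1/n)=C(a_{n+1})$, and $\delta_n=\int_{1/(n+1)}^{1/n}\zeta(u)\,du$. Thus $n(n+1)\delta_n$ is nondecreasing in $n$ and lies in $[F,C(a_\infty)]$.
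\item[(c)] Let $r\ge0$ and $1\le t\le j<l\le T$. Then $p_{t,l}(r)\le r/t$. If $l<T$ or $r\le L_{t,j}$, then $p_{t,l}(r)\le p_{t,j}(r)$.
\item[(d)] $V_{t,n}(r)$ is the maximum of $p_{t,n}(r-y)-h(y)$ over $y\in[0,Y]$ with $r-y\le\theta_{t,n}$. When this set is nonempty, $y_{t,n}(r)$ is the largest maximizer.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $R_n\le a_{n+1}+nh(a_{n+1})=R_{n+1}-h(a_{n+1})$. Hence $L_{t,n+1}-L_{t,n}\ge h(a_{n+2})+a_{n+2}\ge F$.

(b) Since $(y+(n+1)h(y))/n=h(y)+C(y)/n$, we have $R_{n+1}/n=\min(h+C/n)$. The function $u\mapsto\min(h+uC)$ is concave with supergradient $\zeta(u)$. Integrating gives the formula for $\delta_n$, so $n(n+1)\delta_n$ is the average of $\zeta$ on $[1/(n+1),1/n]$.

(c) The first term in $p_{t,n}(r)$ is $g_n(r)\coloneqq r/n-(1-t/n)a_n$. It is nonincreasing in $n$ and equals $r/t$ at $n=t$. If $l<T$, then $P_l<P_j$ by (b). If $r\le L_{t,j}$, then $g_l(r)\le g_{j+1}(L_{t,j})=h(a_{j+1})<P_j$.

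(d) Put $\xi\coloneqq r-(n-t)a_n-nP_n$, which is $-\infty$ if $P_n=\infty$. The objective is concave. It equals $P_n-h(y)$ for $y\le\xi$, and a constant minus $y/n+h(y)$ for $y\ge\xi$. Its largest maximizer on $[0,Y]$ is therefore
\begin{equation}\label{eq:unc}
\max\{a_n,\min\{a_\infty,\xi\}\}.
\end{equation}
Adding the constraint gives \eqref{eq:y}. If $\xi\le a_n$, then $y_{t,n}(r)=a_n$, and otherwise $a_n\le y_{t,n}(r)\le\xi$. For $n<T$ both statements use $\theta_{t,n}\ge L_{t,n}$, which gives $r-\theta_{t,n}\le\xi$. In either case $p_{t,n}(r-y_{t,n}(r))=p_{t,n}(r-a_n)$, and \eqref{eq:shift} gives \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sub}]
We consider the reduced game, with payoffs $r/n-h(y_t)$, for every $T\ge1$. We use induction on $T$ and, for fixed $T$, downward induction on $t$. The case $t=T$ is immediate. Assume the lemma for $t,\dots,T$, where $t\ge1$, and let issuer $t$ face a residual $r\ge(T-t)Y$.

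If it stays out, the continuation is a subgame of the game with $T-1$ issuers, to which the outer induction applies. If it enters with $y$, then $r-y\ge(T-1-t)Y$, which is nonnegative when $t<T$. Its payoff is
\[
U(y)\coloneqq p_{t,N_t(r-y)}(r-y)-h(y).
\]

\emph{Step 1: the best commitment.} Consider the relaxed problem of maximizing $p_{t,n}(r-y)-h(y)$ over pairs $(n,y)$ with $t\le n\le T$, $y\in[0,Y]$ and $r-y\le\theta_{t,n}$. Its value is $\max_nV_{t,n}(r)$. This is an upper bound for $U$, since every pair $(N_t(r-y),y)$ is feasible. By compactness there is an optimal pair $(n,y^*)$ with the largest possible $y^*$. Let $j\coloneqq N_t(r-y^*)\le n$. We claim that $(j,y^*)$ is optimal too.

This is clear if $j=n$, and it follows from Lemma \ref{lem:facts}(c) if $j<n<T$. Let $j<n=T$. Then $y^*=a_T$. Put $r'\coloneqq r-a_T$ and suppose that $p_{t,j}(r')<p_{t,T}(r')$. If $j=t$, then $r'\le R_{t+1}=L_{t,t}$, contrary to Lemma \ref{lem:facts}(c). So $j>t$, and issuer $t+1$ enters at $r'$ with some $y'$. By induction its payoff is
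\begin{equation}\label{eq:copy}
p_{t+1,j}(r'-y')-h(y')=p_{t,j}(r')-h(y')\ge V_{t+1,T}(r')=p_{t,T}(r')-h(a_T).
\end{equation}
Hence $h(y')<h(a_T)$. Since $h$ is nonincreasing on $[0,a_T]$, this forces $y'>a_T$. The pair $(j,y')$ is then feasible for issuer $t$, because $r-y'<r'\le\theta_{t,j}$. By \eqref{eq:shift} and $a_j\le a_T$,
\[
p_{t,j}(r-y')=p_{t+1,j}(r-y'-a_j)\ge p_{t+1,j}(r'-y').
\]
By \eqref{eq:copy}, $(j,y')$ is optimal. This contradicts the choice of $y^*$ and proves the claim.

Thus $U(y^*)$ equals the relaxed value. Every maximizer of $U$ gives an optimal pair, so $y^*$ is the largest maximizer of $U$, and $y^*=y_{t,j}(r)$ by Lemma \ref{lem:facts}(d). If $(l,y)$ is any optimal pair, then $r-y^*\le r-y\le\theta_{t,l}$, so $j\le l$. Hence $j$ is the smallest maximizer of $V_{t,\cdot}(r)$. By \eqref{eq:V}, the resulting base usage is $p_{t-1,j}(r)$.

\emph{Step 2: the entry decision.} Suppose that $r\le R_t$. By Lemma \ref{lem:facts}(c), $U(y)\le(r-y)/t-h(y)\le(r-R_t)/t\le0$. So issuer $t$ stays out, and by the outer induction so do all later issuers. If $t\ge2$, the base usage is $r/(t-1)=p_{t-1,t-1}(r)$.

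Suppose that $r>R_t$. We find a profitable commitment. If $t=T$, then $U(a_t)=(r-R_t)/t>0$. If $t<T$, put $d\coloneqq r-R_{t+1}$ and $a\coloneqq a_{t+1}$. There are four cases.
\begin{itemize}
\item If $d\le a_t$, nobody enters after $a_t$, and again $U(a_t)=(r-R_t)/t>0$.
\item If $d>a_\infty$, issuer $t+1$ enters after $a_\infty$ and earns a positive payoff. Since $a_\infty$ minimizes $h$, issuer $t$ earns at least as much.
\item If $a\le d\le a_\infty$, then $tU(d)=R_{t+1}-th(d)\ge R_{t+1}-th(a)=C(a)>0$.
\item If $a_t<d<a$, then $d+th(d)\le a+th(a)$, so $tU(d)=R_{t+1}-th(d)\ge h(a)+d$. Also $a+(t+1)h(a)+d=r\ge Y\ge a$. Thus $h(a)\ge-d/(t+1)$ and $U(d)>0$.
\end{itemize}
This proves existence, uniqueness, (ii) and (iii) for $t-1$, and (i) for $n=t-1$.

\emph{Step 3: the thresholds.} We first show that $r-y^*(r)$ is nondecreasing, by the increasing-differences argument of \citet{Topkis}. Let $r_1<r_2$ and $s_i\coloneqq r_i-y^*(r_i)$, and suppose that $s_2<s_1$. Then both $s_1$ and $s_2$ can be reached from both $r_1$ and $r_2$. At $r_1$ the issuer strictly prefers $s_1$, since ties go to the larger commitment. At $r_2$ it weakly prefers $s_2$. Adding the two inequalities gives
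\[
h(r_1-s_2)-h(r_1-s_1)>h(r_2-s_2)-h(r_2-s_1),
\]
which contradicts convexity. Since $N_t$ is nondecreasing, it follows with Step 2 that $N_{t-1}$ is nondecreasing.

Let $t\le n<T$. By Steps 1 and 2, $N_{t-1}(r)\le n$ if and only if $r\le R_t$ or $r$ satisfies the inequality between the maxima in \eqref{eq:theta}. Each $V_{t,j}$ is continuous for $r\le\theta_{t,j}+Y$ and equals $-\infty$ beyond that point. Hence the inequality is preserved under increasing limits in $r$, and it fails for large $r$.

Finally, $r\le L_{t-1,n}$ implies $N_{t-1}(r)\le n$. Otherwise each of the issuers $t,\dots,n$ would choose at least $a_{n+1}$ by \eqref{eq:y}, and issuer $n+1$ would face a residual of at most $R_{n+1}$, which ends entry. Since $R_t\le L_{t-1,n}$ by Lemma \ref{lem:facts}(a), these facts prove (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Since $M\ge(T-1)Y$, Lemma \ref{lem:sub} applies at $t=0$, $r=M$, and along the equilibrium path. The $\mu_n$ are nondecreasing by \eqref{eq:theta} and Lemma \ref{lem:facts}(a). Parts (i) and (ii) follow from $R_2\le L_{0,1}\le\mu_1$ and $y_{1,1}(M)=(M-R_2)^+$. The final residual is $np_{0,n}(M)=\min\{M-na_n,nP_n\}$, and every entrant chooses at least $a_n$. This gives (iii) and (iv).
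\end{proof}

We record two bounds. If $N=j\le n<T$, then $M\le R_{j+1}+jY$. Evaluating the minimand in $R_{j+1}$ at $0$ and at $Y$ gives
\begin{equation}\label{eq:nec}
N\le n\ \Longrightarrow\ M\le(n+1)F+nY\ \text{ and }\ M\le(n+1)C(Y).
\end{equation}
Since $L_{0,n}=(n+1)C(a_{n+1})$, we also have
\begin{equation}\label{eq:suf}
M\le(n+1)C(a_{n+1})\ \Longrightarrow\ N\le n.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
Suppose first that $M\ge n(n+2)Y$ and $F<nY$. Then $M>(n+1)F+nY\ge\hth_{0,n}$, and both sides of (i) are false by \eqref{eq:nec}. Two cases remain. In Case A there is no free entry and $nY\le F$. In Case B there is free entry.

In Case B, $Y\le M/(T-1)\le F/2$. Hence $h>0$ and $R_{T+1}>R_T\ge TF-(T-1)Y>M$. So issuer $T$ never enters, and the finite value of $P_T$ changes no $p_{t,T}(r)$ with $r\le M$. With this value, Lemma \ref{lem:facts}(c) holds for $l=T$ without the restriction $r\le L_{t,j}$.

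Let $D_t\coloneqq[M-tY,M]$. We prove by downward induction on $t$ that
\begin{equation}\label{eq:claim}
N_t(r)\le j\iff r\le\hth_{t,j}\qquad(t\le j\le n,\ r\in D_t),
\end{equation}
where $\hth_{0,0}\coloneqq R_1$. In Case B we do so for $n=T-1$, which covers all smaller $n$. For $j=t$, \eqref{eq:claim} is part of Lemma \ref{lem:sub}. Assume \eqref{eq:claim} for some $t\ge1$. Steps 1 and 2 establish the following properties for $t\le j\le n$ and $r\in D_{t-1}$.
\begin{itemize}
\item[(P1)] $y=a_\infty$ satisfies \eqref{eq:b} with $j$ in place of $n$. By monotonicity of the two sides, so does every $y\in[a_\infty,b_{t,j}]$.
\item[(P2)] If $r\le\hth_{t-1,j}$, then $p_{t,l}(r-y)\le p_{t,j+1}(r-y)\le P_j$ for all $l>j$ and $y\in[0,Y]$.
\item[(P3)] If $j<n$, then $\hth_{t-1,j}\le\hth_{t-1,j+1}$.
\item[(P4)] If $\hth_{t-1,j}<r\le\hth_{t,j}+Y$, then $V_{t,j+1}(r)>P_j-h(r-\hth_{t,j})$.
\end{itemize}

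\emph{Step 1: Case A.} Every $s\le\hth_{t,j}+Y$ satisfies $s\le R_{j+1}+jY\le R_{j+1}+F\le L_{t,j+1}$. Therefore
\[
p_{t,j+1}(s)\le\frac{s-a_{j+1}}{j+1}\le h(a_{j+1})+\frac F{j+1}<P_j .
\]
This gives (P1), and with Lemma \ref{lem:facts}(c) it gives (P2). For (P3), note that $\hth_{t-1,j}\le L_{t,j+1}\le\hth_{t-1,j+1}$. In (P4) we have $r\le L_{t,j+1}\le\theta_{t,j+1}$, so $V_{t,j+1}(r)=W_{t,j+1}(r)$. The inequality then follows from $r-\hth_{t,j}>b_{t,j}$.

\emph{Step 2: Case B.} Here (P1) and (P2) follow from $p_{t,j+1}\le P_{j+1}<P_j$ and Lemma \ref{lem:facts}(c). We next show that
\begin{equation}\label{eq:gap}
\hth_{t-1,j}<\hth_{t,j+1}+a_\infty\qquad(1\le t\le j\le T-2).
\end{equation}
Count entrants from the last one. For $1\le q\le j$ let $d_{j,q}\coloneqq b_{j-q+1,j}-a_\infty$ and $S_{j,q}\coloneqq d_{j,1}+\dots+d_{j,q}$, with $S_{j,0}\coloneqq0$. Put $H(d)\coloneqq h(a_\infty+d)-h(a_\infty)$. Rearranging \eqref{eq:b} shows that $d_{j,q}$ is the largest $d\in[0,Y-a_\infty]$ with $H(d)\le\Gamma_{j,q}(S_{j,q-1}+d)$, where
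\begin{equation}\label{eq:Gamma}
\begin{aligned}
\Gamma_{j,q}(S)&\coloneqq\min_{0\le y\le Y}\Big\{\delta_j+\frac{[A_{j,q}(y)-S]^+}{j+1}+h(y)-h(a_\infty)\Big\},\\
A_{j,q}(y)&\coloneqq R_{j+2}-R_{j+1}+y-q(a_\infty-a_{j+1}).
\end{aligned}
\end{equation}
Let $\lambda\coloneqq j/(j+2)$ and $S\ge0$. We claim that
\[
(j+2)\delta_{j+1}+[A_{j+1,q}(y)-\lambda S]^+\ \ge\ j\delta_j+[A_{j,q}(y)-S]^+ .
\]
If the last bracket is zero, this follows from Lemma \ref{lem:facts}(b). Otherwise use the identities $R_{j+2}-R_{j+1}=P_{j+1}-j\delta_j$ and $R_{j+3}-R_{j+2}=P_{j+1}-(j+2)\delta_{j+1}$. Together with $a_{j+2}\ge a_{j+1}$ they give $(j+2)\delta_{j+1}+A_{j+1,q}(y)\ge j\delta_j+A_{j,q}(y)$, and the claim follows. Divide by $j+2$, and use $1/(j+2)\ge\lambda/(j+1)$ and $h(y)\ge h(a_\infty)$. We obtain
\[
\Gamma_{j+1,q}(\lambda S)\ge\lambda\Gamma_{j,q}(S).
\]
It follows by induction on $q$ that $S_{j+1,q}\ge\lambda S_{j,q}$. Indeed, put $d\coloneqq\lambda S_{j,q}-S_{j+1,q-1}$, which is at most $\lambda d_{j,q}$ by induction. If $d\le0$, there is nothing to prove. If $d>0$, convexity of $H$ gives
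\[
H(d)\le\lambda H(d_{j,q})\le\lambda\Gamma_{j,q}(S_{j,q})\le\Gamma_{j+1,q}(S_{j+1,q-1}+d),
\]
so $d_{j+1,q}\ge d$. Now take $q=j-t+1$. By Lemma \ref{lem:facts}(a) and $S_{j,q}\le jY$,
\[
\hth_{t,j+1}+a_\infty-\hth_{t-1,j}=R_{j+2}-R_{j+1}+a_\infty+S_{j+1,q}-S_{j,q}\ge C(a_\infty)-\frac{2jY}{j+2}>F-2Y\ge0 .
\]
This proves \eqref{eq:gap}, and hence (P3).

For (P4) with $j+1=T$, we have $V_{t,T}(r)=W_{t,T}(r)$ and argue as in Case A. For $j+1<T$, put $r_1\coloneqq\min\{r,\hth_{t,j+1}+a_\infty\}$. By \eqref{eq:gap}, $r_1>\hth_{t-1,j}$, so $W_{t,j+1}(r_1)>P_j-h(r_1-\hth_{t,j})$. Let $y_1$ be the largest maximizer in $W_{t,j+1}(r_1)$. By \eqref{eq:unc}, $y_1\le a_\infty\le r_1-\hth_{t,j}$ and
\[
r_1-y_1\le\max\{r_1-a_\infty,\ R_{j+2}+(j+1-t)a_{j+1}\}\le\hth_{t,j+1}.
\]
Thus $y\coloneqq y_1+r-r_1$ lies in $[0,Y]$, and by \eqref{eq:claim} it is feasible in the problem of Lemma \ref{lem:facts}(d) for $V_{t,j+1}(r)$. So $V_{t,j+1}(r)\ge W_{t,j+1}(r_1)-[h(y)-h(y_1)]$. By convexity, $h(y)-h(y_1)\le h(r-\hth_{t,j})-h(r_1-\hth_{t,j})$. This proves (P4).

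\emph{Step 3: the induction step.} Let $r\in D_{t-1}$ and $t\le j\le n$. If $r\le R_t$, both sides of \eqref{eq:claim} for $t-1$ are true, because $R_t\le L_{t-1,j}\le\hth_{t-1,j}$. Otherwise issuer $t$ enters with some $y^*$. Let $l\coloneqq N_{t-1}(r)$.

Suppose that $r\le\hth_{t-1,j}$ but $l>j$. Then $y^*<y\coloneqq r-\hth_{t,j}\le b_{t,j}$, and $V_{t,j}(r)\ge P_j-h(y)$. If $y\ge a_\infty$, (P1) and (P2) give $P_j-h(y)\ge W_{t,j+1}(r)\ge V_{t,l}(r)$. If $y<a_\infty$, (P2) gives $P_j-h(y)\ge P_j-h(y^*)\ge V_{t,l}(r)$. Either way $l$ is not the smallest maximizer of $V_{t,\cdot}(r)$, contrary to Lemma \ref{lem:sub}(iii).

Conversely, suppose that $l\le j$. Then $Y\ge y^*\ge r-\hth_{t,l}$. If $r>\hth_{t-1,l}$, then $r-\hth_{t,l}>a_\infty$, and (P4) gives $V_{t,l}(r)\le P_l-h(r-\hth_{t,l})<V_{t,l+1}(r)$. This contradicts the optimality of $l$. So $r\le\hth_{t-1,l}\le\hth_{t-1,j}$ by (P3). This proves \eqref{eq:claim}, and $t=0$ gives (i).

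\emph{Step 4: market shares.} Let $N=n$, let $r_t$ be the residual after issuer $t$, and put $\xi_t\coloneqq r_{t-1}-(n-t)a_n-R_{n+1}$. By \eqref{eq:claim} and \eqref{eq:unc},
\[
y_t^*=\max\big\{a_n,\ \min\{a_\infty,\xi_t\},\ r_{t-1}-\hth_{t,n}\big\}.
\]
Note that $\hth_{t,n}\ge R_{n+1}+(n-t)a_\infty$.

In (ii), suppose that $r_{t-1}\le R_{n+1}+(n-t+1)a_\infty$, as is true for $t=1$. Then the third term is at most the second, and the formula gives $r_t\le R_{n+1}+(n-t)a_\infty$. So the third term never matters. Since $\xi_{t+1}=\xi_t-(y_t^*-a_n)\le\xi_t$, we get $a_\infty\ge y_1^*\ge\dots\ge y_n^*$.

In (iii), the same induction with the reverse inequality gives $y_t^*=\max\{a_\infty,r_{t-1}-\hth_{t,n}\}\le b_{t,n}$. Once some $y_t^*$ exceeds $a_\infty$, we have $r_t=\hth_{t,n}$, and each later entrant $s$ chooses $b_{s,n}$. By \eqref{eq:shift},
\[
W_{t,n+1}(\hth_{t,n}+y)=W_{t+1,n+1}(\hth_{t,n}-a_{n+1}+y)\ge W_{t+1,n+1}(\hth_{t+1,n}+y),
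\]
so $b_{t,n}\le b_{t+1,n}$. Hence $a_\infty\le y_1^*\le\dots\le y_n^*$. In both cases $h(y_t^*)$ is nondecreasing in $t$, which ranks the payoffs.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cs}]
Assume that $N\le n$. Let $\Phi\coloneqq C^{-1}$, a concave increasing function on $[F,Z]$, where $Z\coloneqq kc(1)$.

\emph{Step 1: comparing the technologies.} In both (a) and (b), $\tilde F\ge F$, $\tilde Z\ge Z$, and $\tilde\Phi-\Phi$ is nondecreasing on the common domain. In (a) this holds because $\bm\kappa/\beta=\sum_{l\ge0}\beta^{-l-1}(\bm w^\top)^l\bm1$ rises entrywise. In (b), log-convexity says that $\Phi$ is a concave function of $\log z$, and $\tilde\Phi(z)=\Phi(zk/\tilde k)$.

The number $\zeta(u)$ is the largest maximizer of $\Phi(z)-(1+u)z$. If $\tilde\zeta(u)<\zeta(u)$, both points would lie in the common domain, and $\zeta(u)$ would also be optimal in the second economy, a contradiction. Hence $\tilde\zeta\ge\zeta$. By Lemma \ref{lem:facts}(b), $\tilde\delta_n\ge\delta_n$ and $z^*\coloneqq\tilde C(\tilde a_{n+1})\ge C(a_{n+1})$. If $z^*\ge Z$, then \eqref{eq:nec} and \eqref{eq:suf} give $\tilde N\le n$. So assume that $z^*<Z$.

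\emph{Step 2: a normalization.} In the formulas for the second economy, add a constant $s$ to $\tilde\Phi$, so that its liquidity interval becomes $[s,s+\tilde Y]$. We write $\tilde Y$ again for the upper end. This adds $s$ to each $\tilde a_j$ and $\tilde b_{t,n}$. It subtracts $s$ from each $\tilde P_j$ and $ns$ from $\tilde R_{n+1}$. Both $\tilde R_{n+1}+\sum_t\tilde b_{t,n}$ and $\tilde\delta_n$ are unchanged.

Choose $s$ so that $\tilde\Phi(z^*)=\Phi(z^*)$. Then $\tilde\Phi\ge\Phi$ on $[z^*,Z]$, and
\begin{equation}\label{eq:norm}
\tilde a_{n+1}\ge a_{n+1},\qquad \tilde Y\ge Y,\qquad \tilde R_{n+1}=(n+1)C(\tilde a_{n+1})-n\tilde a_{n+1}\ge R_{n+1}.
\end{equation}
Moreover, $\tilde h-h$ is nonincreasing on $[\tilde a_{n+1},Y]$. To see this, take $y<y'$ in that interval and put $z=C(y)$, $\tilde z=\tilde C(y)\le z$ and $d=C(y')-C(y)$. Then
\[
\tilde\Phi(\tilde z+d)-\tilde\Phi(\tilde z)\ge\tilde\Phi(z+d)-\tilde\Phi(z)\ge\Phi(z+d)-\Phi(z)=y'-y,
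\]
so $\tilde C(y')-\tilde C(y)\le d$.

\emph{Step 3: $T=2$.} Here $V_{1,2}(M)=M/2-C(a_2)$, and $V_{1,1}(M)=M-C((M-R_2)^+)$ if $M-R_2\le Y$. Hence
\[
N\le1\iff M\le R_2+\Phi\big(\min\{Z,\ C(a_2)+M/2\}\big).
\]
This includes the case $M\le F$, since the right side is at least $R_2+a_2=2C(a_2)$. The right side is unchanged by the normalization. It is at least as large in the second economy, because $\tilde R_2\ge R_2$ and
\[
\tilde\Phi(\min\{\tilde Z,z^*+M/2\})\ge\Phi(\min\{Z,z^*+M/2\})\ge\Phi(\min\{Z,C(a_2)+M/2\}).
\]

\emph{Step 4: regular $n$.} If $n=T-1$ and the second economy has free entry, then $\tilde N\le n$ is automatic. Free entry in the first economy implies it in the second. In all remaining cases, therefore, $P_{n+1}$ and $\tilde P_{n+1}$ are both finite or both infinite. We have
\[
P_n-p_{t,n+1}(x)=\max\Big\{P_n-P_{n+1},\ P_n-\frac{x-(n+1-t)a_{n+1}}{n+1}\Big\}.
\]
By \eqref{eq:norm} and $\tilde\delta_n\ge\delta_n$, this expression is at least as large in the second economy.

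Write $\eta_t$ and $\tilde\eta_t$ for $\hth_{t,n}$ in the two economies. We show that $\tilde\eta_t\ge\eta_t$ by downward induction. For $t=n$ this is \eqref{eq:norm}. Assume it for $t$, and put $b\coloneqq b_{t,n}$, $r\coloneqq\eta_{t-1}$ and $y\coloneqq r-\tilde\eta_t\le b$. We must show that $\tilde b_{t,n}\ge y$. This is clear if $y\le\tilde a_\infty$.

Otherwise let $y'$ be the largest maximizer in $\tilde W_{t,n+1}(r)$. By \eqref{eq:unc}, $\tilde a_{n+1}\le y'\le\tilde a_\infty<y\le b\le Y$. Since $N\le n$, the first economy is in Case A or B of the preceding proof, so $b$ satisfies \eqref{eq:b}. Hence
\[
\tilde h(y)-\tilde h(y')\le\tilde h(b)-\tilde h(y')\le h(b)-h(y')\le P_n-p_{t,n+1}(r-y')\le\tilde P_n-\tilde p_{t,n+1}(r-y').
\]
So $y$ satisfies \eqref{eq:b} in the second economy, as required. Thus $M\le\eta_0\le\tilde\eta_0$, and Proposition \ref{prop:explicit}(i) gives $\tilde N\le n$.
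\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:k}]
The hypotheses do not involve $k$. By Proposition \ref{prop:cs}(b), the set of $k$ with $N\le n$ is closed upward. Let $k_n$ be its infimum. The bounds on $k_n$ follow from \eqref{eq:nec} and \eqref{eq:suf}. The set weakly shrinks as $M$ rises, by Proposition \ref{prop:main}. It weakly grows as $\bm w$ rises or $\beta$ falls, by Proposition \ref{prop:cs}(a). If $T\ge4$, then $M\ge3Y$, so $n=1$ is covered. A monopolist's commitment is zero exactly when $M\le R_2=\min_e\{2kc(e)-y(e)\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
Let $1\le n<T$, and let $\varepsilon_n$ be the largest $d\in[0,Y-a_\infty]$ with $H(d)\le\delta_n$. We claim that
\begin{equation}\label{eq:band}
nz^\circ<\hth_{0,n}\le(n+2)z^\circ+n\varepsilon_n .
\end{equation}
Since $h>0$, we have $\hth_{0,n}\ge R_{n+1}+na_\infty\ge(n+1)h(a_\infty)+na_\infty>nz^\circ$.

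For the upper bound put $B\coloneqq R_{n+2}-R_{n+1}+a_\infty>0$. If $S_{n,q}\ge B$, then taking $y=a_\infty$ in \eqref{eq:Gamma} gives $H(d_{n,q})\le\delta_n$, so $d_{n,q}\le\varepsilon_n$. Summing from the last $q\ge0$ with $S_{n,q}<B$, we get $S_{n,n}\le B+n\varepsilon_n$. Therefore $\hth_{0,n}\le R_{n+2}+(n+1)a_\infty+n\varepsilon_n\le(n+2)z^\circ+n\varepsilon_n$.

By \eqref{eq:band}, Proposition \ref{prop:explicit}(i) and $N<T$,
\begin{equation}\label{eq:sand}
(N-1)z^\circ<M\le(N+2)z^\circ+N\varepsilon_N\qquad\text{if }N\ge1 .
\end{equation}

(i) If $N=0$, then $M\le F\le z^\circ$ and the bounds hold. If $a_\infty=Y$, then $\varepsilon_n=0$. Otherwise the right derivative of $C$ at $a_\infty$ is at least $1$. Log-convexity then gives $C(a_\infty+d)\ge z^\circ\exp(d/z^\circ)$, so $H(d)\ge d^2/(2z^\circ)$. Since $\delta_n\le z^\circ/(n(n+1))$, we obtain $n\varepsilon_n<\sqrt2\,z^\circ$. Now use \eqref{eq:sand}.

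(ii) By \eqref{eq:nec}, $N\to\infty$. Since $\delta_n\to0$ and $H(d)>0$ for $d>0$, we have $\varepsilon_n\to0$. Now use \eqref{eq:sand}.

(iii) Write $C=kC_1$ and $k^{(i)}\coloneqq1/C_1'(y_i)$. Then $k^{(1)}\ge k^{(2)}$ and $k^{(2)}c(0)\ge2Y$. At $k=k^{(2)}$ the point $y_2$ minimizes $h$, so
\[
z^\circ\ge k^{(2)}C_1(y_2)>k^{(1)}C_1(y_1).
\]
At any $\tilde k>k^{(1)}$ we have $\tilde a_\infty\le y_1$, so $\tilde z^\circ\le\tilde kC_1(y_1)$. Thus $\tilde z^\circ<z^\circ$ when $\tilde k$ is close enough to $k^{(1)}$. Take $\bm m=(T-1)\bm v(1)$. Then \eqref{A} holds, $M=(T-1)Y$, and both economies have free entry. By (ii), $\tilde N>N$ for all large $T$.
\end{proof}

\end{document}
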